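# Tight High-Probability Regret in Adversarial Markov Decision Processes via the Total Relaxation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker that operates only once, on a task that keeps changing, needs a guarantee for the trajectory it actually follows. We study this problem in adversarial Markov decision processes with $S$ states, $A$ actions, known dynamics, bandit feedback, and no resets. For uniformly ergodic processes with mixing time $\tau$, Ghasemi et al. proved a high-probability regret of $\tilde{\mathcal O}((SAT)^{2/3}\sqrt\tau)$. We give an algorithm whose regret is
$$\mathcal O\Big(\sqrt{(SA+\kappa)\,T\log(SA/\delta)}\Big)$$
with probability $1-\delta$, for every horizon $T$. Here $\kappa$ is the *total relaxation time*: the largest value, over stationary policies, of $\sum_i(1-|\lambda_i|)^{-1}$, where the $\lambda_i$ are the nontrivial eigenvalues of the transition matrix. Under uniform ergodicity, $\kappa\le S(\tau+1)$, and $\kappa$ can be polynomially smaller than this. It is finite for every aperiodic unichain process, and the algorithm does not need to know it. For $\delta\le1/(SA)$, we prove a lower bound that matches up to a universal constant.

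## 1 INTRODUCTION

Markov decision processes (MDPs) describe a learner whose actions determine both its present loss and its future state. When the task evolves, the loss is no longer a fixed function. The adversarial MDP (A-MDP) of Even-Dar et al. [7] captures this by keeping the dynamics fixed and letting an oblivious adversary choose a new loss at each step. The learner is compared with the best stationary policy in hindsight.

Under bandit feedback, loss estimates have large variance, so a small expected regret says little about a single run. Ghasemi et al. [10] gave the first high-probability bound for uniformly ergodic A-MDPs. Their rate is $T^{2/3}$, and they asked whether $\sqrt T$ is attainable. Uniform ergodicity also raises a second question. It requires contraction in a single step, which fails even for a simple queue, and it describes the whole process by one worst-case rate. We show that the regret can instead be bounded by charging each eigenvalue only its own relaxation time.

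**Contribution.** Our results are as follows.

- We propose an algorithm with regret $\mathcal O(\sqrt{(SA+\kappa)T\log(SA/\delta)})$ with probability $1-\delta$. The bound has no $\log T$ factor and no additive term. It needs neither uniform ergodicity nor a lower bound on stationary probabilities.
- In the setting of [10], the bound is at most $\mathcal O(\sqrt{S(A+\tau)T\log(SA/\delta)})$, which answers their question. It improves polynomially when few eigenvalues are slow. For example, $S\tau$ is replaced by $r\tau$ when the transition function has rank $r$.
- We prove that the joint dependence on $S,A,\kappa,T$ and $\delta$ is optimal up to a constant for $\delta\le1/(SA)$, in the parameter range of Theorem 3.
- The main tool is a fact about Markov chains. Every finite chain, reversible or not, dominates half of its stationary distribution after $48$ times its total relaxation time.

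## 2 RELATED WORK

Our algorithm runs online mirror descent (OMD) over occupancy measures, as in [23, 6, 10], and uses implicit exploration [15, 18].

### 2.1 EPISODIC A-MDPS

Zimin and Neu [23] obtained near-optimal expected regret for known transitions with O-REPS. Jin et al. [13] proved a high-probability bound for unknown transitions, and the remaining polynomial gap there was recently closed [17, 22]. Jin et al. [14] handled delayed feedback by putting the larger of two occupancy measures in the denominator of the estimator, a device we borrow. All of these results rely on a reset after each episode.

### 2.2 UNIFORMLY ERGODIC A-MDPS

Even-Dar et al. [7] treated full feedback. For bandit feedback, Neu et al. [19] delayed the policy updates and obtained $\tilde{\mathcal O}(\sqrt T)$ expected regret, assuming that all stationary probabilities are at least some $\beta>0$. Necessarily $\beta\le1/S$. Ghasemi et al. [10] removed this assumption at the rate $T^{2/3}$. Some restriction on the dynamics is needed for $\sqrt T$, because communicating MDPs can force regret $\tilde\Omega(T^{2/3})$ [5]; see also [2, 4]. Table 1 compares the guarantees.

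**Table 1:** Regret in A-MDPs with known dynamics and no resets.

| Reference | Setting | Regret Bound | Regret Type |
|---|---|---|---|
| [7] | uniformly ergodic, full feedback | $\mathcal O(\tau^2\sqrt{T\log A})$ | Expected |
| [19] | uniformly ergodic, $\beta>0$, bandit | $\tilde{\mathcal O}(\sqrt{\tau^3AT/\beta})$ | Expected, large $T$ |
| [10] | uniformly ergodic, bandit | $\tilde{\mathcal O}((SAT)^{2/3}\sqrt\tau)$ | High probability |
| Theorem 1 | $\kappa<\infty$, bandit | $\mathcal O(\sqrt{(SA+\kappa)T\log(SA/\delta)})$ | High probability |
| Theorem 3 | $\kappa<\infty$, bandit | $\Omega(\sqrt{(SA+\kappa)T\log(1/\delta)})$ | With probability $\ge\delta$ |

### 2.3 SPECTRAL BOUNDS ON MIXING

Jerison [12] used the Cayley–Hamilton theorem to show that a chain with $S$ states and relaxation time $t_{\rm rel}$ mixes in $\mathcal O(St_{\rm rel}(1+\log t_{\rm rel}))$ steps, and asked whether the logarithm is needed. For reversible chains he also bounded the separation distance through the whole spectrum, building on work of Diaconis, Fill and Miclo. Proposition 1 refines the Cayley–Hamilton approach. It removes the logarithm and uses the whole spectrum without reversibility.

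## 3 BACKGROUND AND PRELIMINARY

### 3.1 MARKOV DECISION PROCESS

The MDP has $S\ge2$ states, $A\ge2$ actions, a known transition function $\mathcal P$, and an initial state $s_1$. Losses $\ell_t(s,a)\in[0,1]$ are fixed in advance. At time $t$, the learner sees $s_t$, chooses $a_t$, observes only $\ell_t(s_t,a_t)$, and moves to $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$. We write $x=(s,a)$ and $x_t=(s_t,a_t)$.

A stationary stochastic policy $\pi$ has state transition matrix $\mathcal P^\pi$ and expected cumulative loss $\mathcal L_T(\pi)$ from $s_1$. The random regret is
$$\mathcal R_T=\sum_{t=1}^T\ell_t(x_t)-\min_\pi\mathcal L_T(\pi).$$
The analysis in [10] uses an averaged version, in which $\ell_t(x_t)$ is replaced by $\sum_{s,a}\tilde\nu_t(s)\pi_t(a|s)\ell_t(s,a)$. Here $\pi_t$ is the policy played, $\tilde\nu_1$ is the point mass at $s_1$, and $\tilde\nu_{t+1}=\tilde\nu_t\mathcal P^{\pi_t}$. Our upper bounds hold for both versions.

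**Definition 1.** *Let $1,\lambda_2,\dots,\lambda_S$ be the complex eigenvalues of $\mathcal P^\pi$, with algebraic multiplicity. The total relaxation time is*
$$\kappa=\sup_\pi\kappa(\pi),\qquad\text{where}\quad\kappa(\pi)=\sum_{i=2}^S\frac1{1-|\lambda_i|}.$$

By compactness and continuity of eigenvalues, $\kappa<\infty$ exactly when every stationary policy has a single recurrent class and that class is aperiodic. This is our only assumption on $\mathcal P$.

**Definition 2.** *The MDP is uniformly ergodic with mixing time $\tau\ge1$ if $\|(\nu-\nu')\mathcal P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all policies $\pi$ and state distributions $\nu,\nu'$.*

The $\lambda_i$ are the eigenvalues of $\mathcal P^\pi$ on zero-sum row vectors. Uniform ergodicity therefore gives $|\lambda_i|\le e^{-1/\tau}$, and
$$\kappa\le(S-1)(\tau+1).\tag{1}$$
Two examples show how loose this can be.

*Low rank.* Suppose also that $\mathcal P$ has rank $r$ as an $SA\times S$ matrix. Then each $\mathcal P^\pi$ has at most $r$ nonzero eigenvalues, so $\kappa\le S+r\tau$.

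*A controlled queue.* On $\{0,\dots,S-1\}$, let each action move up with a probability in $(0,1/8]$ and down with a probability in $[1/4,3/8]$, and otherwise stay. Moves past an endpoint also stay. Every policy gives a lazy reversible chain whose stationary law satisfies $\nu(s+1)\le\nu(s)/2$. A set of mass at most $1/2$ avoids $0$, and its least element carries at least half its mass. The conductance $\Phi$ is thus at least $1/8$. Cheeger's inequality [16] bounds the spectral gap below by $\Phi^2/2$, so $\kappa\le128S$. Yet mixing takes $\Omega(S)$ steps, and for $S\ge4$ no finite $\tau$ satisfies Definition 2.

### 3.2 OCCUPANCY MEASURE

Let $\Delta$ be the set of distributions $\rho$ on state-action pairs satisfying
$$\sum_a\rho(s,a)=\sum_{s',a'}\mathcal P(s|s',a')\rho(s',a')\quad\text{for all }s.$$
Each $\rho\in\Delta$ defines a policy $\pi^\rho(a|s)\propto\rho(s,a)$, taken uniform at states of zero mass. We write $\mathcal P^\rho$ for its transition matrix. The state marginal of $\rho$ is the unique stationary distribution of $\mathcal P^\rho$. Conversely, the stationary state-action distribution of any policy lies in $\Delta$. We write $D(\cdot\|\cdot)$ for relative entropy.

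## 4 ONLINE RELATIVE-ENTROPY POLICY SEARCH WITH REGENERATION

Algorithm 1 runs in phases, each divided into blocks of a common length $B$. We call $\rho\in\Delta$ *admissible* if
$$SA+48\kappa(\pi^\rho)\le B.$$
A phase ends, and $B$ doubles, when OMD proposes an inadmissible measure. In block $k$, the proposed measure is $\rho_k$ and the measure actually played is $\sigma_k$. Their state marginals are $\nu_k$ and $\mu_k$, respectively.

> **Algorithm 1** O-REPS with Regeneration
>
> **Input:** $\mathcal P$, $T$, $\delta$. Set $\Lambda=\log(4SA/\delta)$. Stop after $T$ steps in total.
>
> **for** phases $j=1,2,\dots$ **do**
>
> Set $B=2^jSA$ and $\eta=\min\{\sqrt{\Lambda/(BT)},\,1/(4B)\}$.
>
> Set $\sigma_1=\rho_1=\rho_2=\arg\min_{\rho\in\Delta}D(\rho\|\text{uniform})$ and $H_1=0$.
>
> **for** blocks $k=1,2,\dots$ **do**
>
> 1. If $\rho_k$ is not admissible, start the next phase.
> 2. Let $z_k$ be the current state. If $k\ge2$, draw $F_k,H_k$ by (2), and set $\sigma_k=\rho_k$ if $F_k=1$ and $\sigma_k=\sigma_{k-1}$ otherwise.
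> 3. Follow $\pi^{\sigma_k}$ for $B$ steps.
> 4. Form $\hat L_k$ by (4) and compute $\rho_{k+2}$ by (6).

Each block requires matrix powers, one eigenvalue computation, and one convex program.

### 4.1 REGENERATING THE STATE

The following result, proved in Appendix A, takes the place of resets.

**Proposition 1.** *Let $\nu$ be the stationary distribution of $\mathcal P^\pi$. For every integer $b\ge48\kappa(\pi)$ and all states $s,s'$,*
$$(\mathcal P^\pi)^b(s,s')\ge\tfrac12\nu(s').$$

We use it through the splitting construction of Nummelin [20]; compare the strong stationary times of [1]. Let $M=(\mathcal P^{\sigma_{k-1}})^B$, draw $U_k$ uniformly from $[0,1]$, and set
$$\begin{aligned}F_k&=\mathbb I\{2U_kM(z_{k-1},z_k)\le\mu_{k-1}(z_k)\},\\ H_k&=\mathbb I\{2U_kM(z_{k-1},z_k)\le\min(\mu_{k-1}(z_k),\nu_k(z_k))\}.\end{aligned}\tag{2}$$
The flag $F_k$ permits a change of policy. The flag $H_k\le F_k$ permits the block's observations to be used.

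Let $\mathcal F_k$ be the history through step 2 of block $k$, or through the end of the phase if that block is not played. The measures $\sigma_{k-1}$ and $\rho_k$, and the event that block $k$ is played, are $\mathcal F_{k-1}$-measurable. Since $\sigma_{k-1}$ is admissible, Proposition 1 gives
$$\begin{aligned}\Pr(F_k=1,z_k=s\mid\mathcal F_{k-1})&=\tfrac12\mu_{k-1}(s),\\ \Pr(H_k=1,z_k=s\mid\mathcal F_{k-1})&=\tfrac12\min(\mu_{k-1}(s),\nu_k(s)).\end{aligned}\tag{3}$$
These identities are exact, so no mixing error accumulates over time.

### 4.2 ESTIMATING THE LOSS

With sums over the time steps of block $k$, define
$$L_k(x)=\sum_t\ell_t(x),\qquad y_k(x)=\sum_t\ell_t(x)\mathbb I\{x_t=x\},\qquad Y_k=\sum_xy_k(x).$$
Let $G_k(x)$ be the expected number of visits to $x$ in $B$ steps of $\pi^{\rho_k}$ started from $x$, counting the initial visit. Put $\bar\rho_k(x)=\max(\rho_k(x),\rho_{k+1}(x))$. Our estimator is
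$$\hat L_k(x)=\frac{2H_k\,y_k(x)}{\bar\rho_k(x)+2\eta G_k(x)}.\tag{4}$$

The estimator of [10] adds the same constant to every denominator. Ours adds more at pairs whose visits come in bursts, and the total amount added is a trace. Indeed, the state-action chain and the state chain are products of the same two rectangular matrices in opposite orders, so their positive powers have equal traces. For admissible $\rho_k$, this gives
$$\sum_xG_k(x)=SA+\sum_{p=1}^{B-1}\Big(1+\sum_{i\ge2}\lambda_i^p\Big)\le SA+B+\kappa(\pi^{\rho_k})\le2B.\tag{5}$$

### 4.3 POLICY UPDATE VIA OMD

The update is delayed by one block:
$$\rho_{k+2}=\arg\min_{\rho\in\Delta}\big\{\eta\langle\rho,\hat L_k\rangle+D(\rho\|\rho_{k+1})\big\}.\tag{6}$$
Let $Q_k=\sum_x\bar\rho_k(x)\hat L_k(x)^2$, and note that $\hat L_1=0$. We record the standard OMD estimates, with the convention $0/0=0$.

**Proposition 2.** *For every $u\in\Delta$ and every number $n$ of played blocks,*
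$$\sum_{k=1}^n\langle\rho_{k+1}-u,\hat L_k\rangle\le\frac{\log(SA)}\eta+\frac\eta2\sum_{k=1}^nQ_k.\tag{7}$$
*Moreover, for $2\le k\le n$,*
$$\|\rho_k-\rho_{k+1}\|_1^2\le\eta^2Q_{k-1},\qquad\sum_x\frac{(\rho_k(x)-\rho_{k+1}(x))^2}{\bar\rho_k(x)}\le\eta^2Q_{k-1}.\tag{8}$$

*Proof.* The measure $\rho_{k+2}$ is the relative-entropy projection onto $\Delta$ of the distribution $\tilde\rho\propto\rho_{k+1}e^{-\eta\hat L_k}$. The Pythagorean inequality [3] gives $D(u\|\rho_{k+2})\le D(u\|\tilde\rho)$. Using $\log z\le z-1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get
$$D(u\|\rho_{k+2})\le D(u\|\rho_{k+1})+\eta\langle u-\rho_{k+1},\hat L_k\rangle+\eta^2Q_k/2.$$
Also $D(u\|\rho_2)\le D(u\|\text{uniform})\le\log(SA)$. Summing proves (7).

Taking $u=\rho_{k+1}$ gives $D(\rho_{k+1}\|\rho_{k+2})\le\eta^2Q_k/2$. Then (8) follows from Pinsker's inequality and the Taylor bound $p\log(p/q)-p+q\ge(p-q)^2/(2\max(p,q))$. ∎

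## 5 REGRET ANALYSIS

### 5.1 BOUND ON THE RANDOM REGRET

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every MDP with $\kappa<\infty$, every $T\ge1$, every oblivious loss sequence, and every $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R_T\le C\sqrt{(SA+\kappa)\,T\log\frac{SA}\delta}.$$
*The same holds for the averaged regret.*

**Remark 1.** By (1), the bound is $\mathcal O(\sqrt{S(A+\tau)T\log(SA/\delta)})$ under the hypothesis of Theorem 1 in [10]. For rank $r$, it is $\mathcal O(\sqrt{(SA+r\tau)T\log(SA/\delta)})$. For the queue, it is $\mathcal O(\sqrt{SAT\log(SA/\delta)})$, the guarantee of implicit exploration in an ordinary bandit with $SA$ arms [18].

*Proof of Theorem 1.* Set $\ell_t=0$ for $t>T$, and complete the last block for the purpose of the analysis. Fix $u\in\arg\min_{\rho\in\Delta}\sum_t\langle\rho,\ell_t\rangle$. It is deterministic because the adversary is oblivious. Writing $n$ for the number of blocks played in a phase, we decompose
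$$\mathcal R_T=\underbrace{\sum_t\langle u,\ell_t\rangle-\min_\pi\mathcal L_T(\pi)}_{\rm I}+\sum_{\text{phases}}\Bigg[\underbrace{\sum_{k=1}^n\langle\rho_k-u,L_k\rangle}_{\rm II}+\underbrace{\sum_{k=1}^n\big(Y_k-\langle\rho_k,L_k\rangle\big)}_{\rm III}\Bigg].$$

Term I arises because the comparator does not start from stationarity (Appendix B).

**Lemma 1** (Bounding term I)**.** *It holds that* ${\rm I}\le10\sqrt{\kappa T}$.

For the other terms, fix a phase and condition on the history before it. For $\iota\ge\log(SA)$, put
$$K=\lceil T/B\rceil,\qquad\Gamma=\eta KB^2+\iota/\eta.$$
Then $n\le K$ and $\Gamma\ge2B$. Term II is the stationary regret of the proposed measures (Appendix C). Term III compares their stationary loss with the loss incurred (Appendix D).

**Lemma 2** (Bounding term II)**.** *With probability at least $1-5e^{-\iota}$,* ${\rm II}\le59\Gamma$.

**Lemma 3** (Bounding term III)**.** *With probability at least $1-3e^{-\iota}$,* ${\rm III}\le47\Gamma$. *This also holds when $Y_k$ is replaced by the averaged loss of block $k$.*

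Let $j^*$ be the first phase index with $B_j=2^jSA\ge SA+48\kappa$. No later phase occurs, and $B_{j^*}\le2(SA+48\kappa)$. Fix $v\ge0$, and apply Lemmas 2 and 3 to each phase $j\le j^*$ with $\iota=\Lambda+j^*-j+v$. The total failure probability is at most $8e^{-\Lambda-v}/(1-e^{-1})\le\delta e^{-v}$.

If $T<16B_j\Lambda$, phase $j$ contributes at most $T\le4\sqrt{B_jT\Lambda}$. Otherwise $\eta=\sqrt{\Lambda/(B_jT)}$ and $KB_j\le2T$, so it contributes at most
$$106\Gamma\le106\,(3+j^*-j+v)\,2^{-(j^*-j)/2}\sqrt{B_{j^*}T\Lambda}.$$
Sum over $j$, add Lemma 1, and use $\Lambda\le2\log(SA/\delta)$. For a universal $C$, we obtain
$$\Pr\Big(\mathcal R_T>C(1+v)\sqrt{(SA+\kappa)T\log(SA/\delta)}\Big)\le\delta e^{-v}.\tag{9}$$
Taking $v=0$ proves the theorem. ∎

### 5.2 BOUND ON THE EXPECTED REGRET

**Theorem 2.** *With $\delta=1/2$, Algorithm 1 satisfies* $\mathbb E[\mathcal R_T]\le2C\sqrt{(SA+\kappa)T\log(2SA)}$.

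*Proof.* Inequality (9) holds for all $v\ge0$ with the same algorithm. Integrate it over $v$. ∎

### 5.3 LOWER BOUND ON THE RANDOM REGRET

**Theorem 3.** *There are universal constants $c>0$ and $S_0$ with the following property. Let $S\ge S_0$, $A\ge2$, $\theta\ge4$, $0<\delta\le1/256$, and $T\ge S(A+\theta)\log(1/\delta)$. There is an MDP with $S$ states, $A$ actions, and $\kappa\le S(1+\theta)$ on which every algorithm has, for some oblivious loss sequence,*
$$\Pr\Big(\mathcal R_T\ge c\sqrt{S(A+\theta)\,T\log(1/\delta)}\Big)\ge\delta.$$
*If $\theta\ge\log_2S$, the MDP can be taken uniformly ergodic with $\tau=\theta$.*

The proof is in Appendix E. For $\delta\le1/(SA)$ we have $\log(SA/\delta)\le2\log(1/\delta)$. Thus, for $S$ and $T$ as above, Theorem 1 is optimal up to a constant over each class $\{\kappa\le\bar\kappa\}$ with $\bar\kappa\ge5S$. It is likewise optimal over the uniformly ergodic class when $\tau\ge\log_2S$. These are worst-case statements over a class, and they concern the realized regret $\mathcal R_T$.

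## 6 CONCLUSION AND FUTURE WORK

We bounded the high-probability regret in aperiodic unichain A-MDPs by a single spectral quantity. The total relaxation time controls both the time needed to regenerate the state and the bias needed to stabilize the loss estimates.

For constant $\delta$, our upper and lower bounds differ by a factor of $\sqrt{\log(SA)}$. We do not know whether a similar spectral bound holds for unknown dynamics, or whether $T$ can be replaced by the loss of the best policy.

## A INTERMEDIATE LEMMAS

### A.1 PROOF OF PROPOSITION 1

Write $P=\mathcal P^\pi$ and $\chi(z)=\prod_{i\ge2}(z-\lambda_i)$. For a polynomial $r$, let $\|r\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

**Step 1: a multiple of $\chi$ that is close to a monomial.** We construct $m\le24\kappa(\pi)$ and $r$ with $\|r\|\le1/16$ such that $\chi$ divides $z^m-r(z)$.

For $g\ge0$, put $\lambda_i$ in group $g$ if $2^{g-1}<(1-|\lambda_i|)^{-1}\le2^g$. Let $n_g$ be the size of group $g$, and let $g^*$ be the largest index of a nonempty group. Then
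$$2^{g^*}\le\sum_g2^gn_g\le2\kappa(\pi).$$

Fix a nonempty group, and raise its eigenvalues to the power $3\cdot2^g$. The resulting numbers $\omega_1,\dots,\omega_{n_g}$ have modulus at most $e^{-3}<1/20$. Put $N_g=2n_g+g^*-g$. By Newton's interpolation formula, which allows repeated nodes, the remainder of $w^{N_g}$ modulo $\prod_i(w-\omega_i)$ is
$$r_g(w)=\sum_{p=0}^{n_g-1}h_{N_g-p}(\omega_1,\dots,\omega_{p+1})\prod_{i\le p}(w-\omega_i).$$
Here $h_{N_g-p}$ is the sum of all $\binom{N_g}p$ monomials of degree $N_g-p$ in its arguments. Hence
$$\|r_g\|\le2^{N_g}\,20^{-(n_g+g^*-g+1)}(21/20)^{n_g}\le\tfrac1{20}10^{-(g^*-g)}.$$

Now define $m=\sum_g3\cdot2^gN_g$ and $r$ by
$$z^m-r(z)=\prod_g\Big(z^{3\cdot2^gN_g}-r_g\big(z^{3\cdot2^g}\big)\Big),$$
with the sum and product over nonempty groups. Factor $g$ is divisible by the product of $z-\lambda_i$ over group $g$, so $\chi$ divides the whole product. Furthermore,
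$$\|r\|\le\prod_g(1+\|r_g\|)-1\le e^{1/18}-1\le\tfrac1{16},\qquad m\le12\kappa(\pi)+3\cdot2^{g^*}\sum_{p\ge0}p2^{-p}\le24\kappa(\pi).$$

**Step 2: mixing in both time directions.** On zero-sum row vectors, $P$ has characteristic polynomial $\chi$. For such a vector $v$, Cayley–Hamilton gives $vP^m=v\,r(P)$. Since $P$ does not increase the $\ell_1$ norm, $\|vP^m\|_1\le\|v\|_1/16$. Every row of $P^m$ is therefore within $1/16$ of $\nu$ in total variation.

The support of $\nu$ is closed under $P$. On it, define the reversal $P_*(s,s')=\nu(s')P(s',s)/\nu(s)$. This stochastic matrix has stationary law $\nu$ and is similar to the transpose of the restriction of $P$. Its characteristic polynomial thus divides $(z-1)\chi(z)$. The same argument shows that every row of $P_*^m$ is within $1/16$ of $\nu$.

**Step 3: a pointwise bound.** We use the Cauchy–Schwarz argument of [1]. For $\nu(s')>0$, with sums over the support of $\nu$,
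$$\frac{P^{2m}(s,s')}{\nu(s')}\ge\sum_z\frac{P^m(s,z)P_*^m(s',z)}{\nu(z)}\ge\Big(\sum_z\min\{P^m(s,z),P_*^m(s',z)\}\Big)^2\ge\Big(\frac78\Big)^2\ge\frac12.$$
For $b\ge2m$, each row of $P^b$ is a mixture of rows of $P^{2m}$. ∎

### A.2 AUXILIARY LEMMAS

Here and in Appendices C and D, we fix a phase and condition on $\mathcal F_1$. Unless limits are shown, $\sum_k$ runs over $2\le k\le n$. Statements about block $k$ are made on the $\mathcal F_{k-1}$-measurable event $\{k\le n\}$.

**Lemma 4.** *Let $X_k$ be $\mathcal F_{k+1}$-measurable. Each of the following conclusions holds with probability at least $1-e^{-\iota}$.*

*(a) If $\mathbb E[e^{X_k}|\mathcal F_{k-1}]\le1$, then $\sum_kX_k\le2\iota$.*

*(b) If, given $\mathcal F_{k-1}$, $X_k$ lies in an interval of length $aB$, then*
$$\sum_k\big(X_k-\mathbb E[X_k|\mathcal F_{k-1}]\big)\le\max(a^2/8,\,2)\,\Gamma.$$

*Proof.* Set $X_k=0$ for $k>n$. By successive conditioning, the exponential of the sum over even $k$ has mean at most one, and likewise for odd $k$. Cauchy–Schwarz gives $\mathbb E\exp(\frac12\sum_kX_k)\le1$, and Markov's inequality proves (a). By Hoeffding's lemma, (a) applies to $\eta(X_k-\mathbb E[X_k|\mathcal F_{k-1}])-a^2\eta^2B^2/8$. This proves (b). ∎

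**Lemma 5.** *For $k\ge2$ and every $\mathcal F_{k-1}$-measurable vector $w\ge0$ with $\sum_xw(x)\le1$,*
$$\mathbb E\big[e^{\eta\langle w,\hat L_k-L_k\rangle}\,\big|\,\mathcal F_{k-1}\big]\le1,\qquad\mathbb E\big[e^{\eta^2Q_k}\,\big|\,\mathcal F_{k-1}\big]\le e^{24\eta^2B^2}.$$

*Proof.* Let $\mathbb E_{\rm st}$ denote expectation when block $k$ follows $\pi^{\rho_k}$ from the stationary law $\nu_k$. By (3), every nonnegative function $\varphi$ of the block's trajectory satisfies
$$\mathbb E[H_k\varphi\mid\mathcal F_{k-1}]\le\tfrac12\mathbb E_{\rm st}[\varphi].\tag{10}$$
Fix $x$, and abbreviate $y=y_k(x)$, $\rho=\rho_k(x)$, $L=L_k(x)$ and $G=G_k(x)$. If $\rho=0$, then $\hat L_k(x)=0$ almost surely, so assume $\rho>0$.

We bound the moments of $y$ as in Kac's formula [8]. The power $y^p$ is at most $p!$ times the sum of $\prod_i\ell_{t_i}(x)\mathbb I\{x_{t_i}=x\}$ over $t_1\le\dots\le t_p$. By the Markov property, summing out each of $t_p,\dots,t_2$ costs a factor of at most $G$. Thus
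$$\mathbb E_{\rm st}[y^p]\le p!\,G^{p-1}\rho L\qquad(p\ge1).$$
Put $b=2\eta/(\rho+2\eta G)$, which is $\mathcal F_{k-1}$-measurable. Then $\eta\hat L_k(x)\le H_kby$, $bG<1$, and $b\rho\le2\eta$. Expanding the exponentials gives
$$\mathbb E_{\rm st}[e^{by}-1]\le\frac{b\rho L}{1-bG}=2\eta L,$$
$$\mathbb E_{\rm st}[y(e^{by/2}-1)]\le\rho L\sum_{p\ge1}(p+1)(bG/2)^p\le3bG\rho L\le6\eta BG.$$

The first bound and (10) give $\mathbb E[e^{\eta\hat L_k(x)}|\mathcal F_{k-1}]\le1+\eta L\le e^{\eta L}$. Jensen's inequality with weights $w(x)$, and the remaining weight on zero, proves the first claim.

For the second claim, $\bar\rho_k(x)\hat L_k(x)\le2y$ implies $\eta^2Q_k\le H_k\sum_x(4\eta y)(by/2)$. The weights $4\eta y$ sum to at most $4\eta B\le1$, so convexity gives
$$e^{\eta^2Q_k}-1\le H_k\sum_x4\eta y\,(e^{by/2}-1).$$
By (10) and (5), the conditional mean of the right side is at most $12\eta^2B\sum_xG_k(x)\le24\eta^2B^2$. ∎

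**Lemma 6.** *Let $d_k=\|\sigma_{k-1}-\rho_k\|_1$. With probability at least $1-2e^{-\iota}$,*
$$\eta\sum_kQ_k\le24\Gamma\qquad\text{and}\qquad B\sum_kd_k\le27\Gamma.$$

*Proof.* The first bound follows from Lemmas 4(a) and 5. For the second, we have $d_2=0$ and
$$d_{k+1}\le(1-F_k)d_k+\|\rho_k-\rho_{k+1}\|_1.$$
Summing and using (8) gives
$$2B\sum_kF_kd_k\le2\eta B\sum_k\sqrt{Q_{k-1}}\le\eta KB^2+\eta\sum_kQ_k\le25\Gamma.$$
Given $\mathcal F_{k-1}$, the flag $F_k$ is a fair coin and $d_k\le2$ is fixed. Lemma 4(b) with $a=4$ gives $B\sum_k(1-2F_k)d_k\le2\Gamma$. Add the last two bounds. ∎

## B BOUNDING TERM I

*Proof of Lemma 1.* Let $b=\lceil48\kappa\rceil$. By Proposition 1, $b$ steps of any policy halve the total variation distance to its stationary law. Hence $\mathcal L_T(\pi)$ is within $b\sum_{p\ge0}2^{-p}=2b\le98\kappa$ of the stationary cumulative loss of $\pi$. That loss is at least $\sum_t\langle u,\ell_t\rangle$. Therefore ${\rm I}\le\min(T,98\kappa)\le10\sqrt{\kappa T}$. ∎

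## C BOUNDING TERM II

*Proof of Lemma 2.* We work on the event of Lemma 6 and apply Lemma 4 three more times. The first block contributes at most $B\le\Gamma/2$. The remaining blocks contribute
$$\underbrace{\sum_k\big(\langle\rho_k,L_k\rangle-\langle\rho_{k+1},\hat L_k\rangle\big)}_{\text{II-I}}+\underbrace{\sum_k\langle u,\hat L_k-L_k\rangle}_{\text{II-II}}+\underbrace{\sum_k\langle\rho_{k+1}-u,\hat L_k\rangle}_{\text{II-III}}.$$

**Term II-I.** The measure $\min(\mu_{k-1},\nu_k)$ falls short of $\nu_k$ by a mass of at most $d_k/2$. Thus (3) gives
$$\mathbb E[2H_kY_k|\mathcal F_{k-1}]\ge\langle\rho_k,L_k\rangle-Bd_k/2.$$
By Lemma 4(b) with $a=2$,
$$\sum_k\big(\langle\rho_k,L_k\rangle-2H_kY_k\big)\le\frac B2\sum_kd_k+2\Gamma\le15.5\,\Gamma.$$

Next, (4) gives the identity
$$2H_kY_k-\langle\rho_{k+1},\hat L_k\rangle=\langle(\rho_k-\rho_{k+1})_+,\hat L_k\rangle+2\eta\langle G_k,\hat L_k\rangle.$$
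By Cauchy–Schwarz and (8), the first term on the right is at most $\eta\sqrt{Q_{k-1}Q_k}$. These terms sum to at most $24\Gamma$.

For the second term, (5) lets us apply Lemmas 4(a) and 5 with $w=G_k/(2B)$. Since $\langle w,L_k\rangle\le B$ and $4\eta B\le1$,
$$2\eta\sum_k\langle G_k,\hat L_k\rangle\le4\eta B\,(KB+2\iota/\eta)\le4\Gamma.$$
Hence II-I is at most $43.5\,\Gamma$.

**Term II-II.** Lemmas 4(a) and 5 with $w=u$ bound it by $2\Gamma$.

**Term II-III.** By (7), Lemma 6, and $\iota\ge\log(SA)$, it is at most $13\Gamma$.

The four contributions add up to $59\Gamma$. ∎

## D BOUNDING TERM III

*Proof of Lemma 3.* We work on the event of Lemma 6. We have $\sigma_1=\rho_1$, and $\langle\sigma_k-\rho_k,L_k\rangle\le Bd_k/2$ for $k\ge2$. It therefore suffices to show
$$\sum_{k=1}^n\big(Y_k-\langle\sigma_k,L_k\rangle\big)\le5B+B\sum_kd_k+4\Gamma,\tag{11}$$
because this gives ${\rm III}\le(2.5+40.5+4)\Gamma=47\Gamma$.

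**Realized loss.** We solve a Poisson equation for the chain stopped at regeneration. For admissible $\sigma$ with state marginal $\mu$, put
$$R^\sigma(s,s')=(\mathcal P^\sigma)^B(s,s')-\mu(s')/2.$$
This matrix is nonnegative, has row sums $1/2$, and satisfies $\mu R^\sigma=\mu/2$.

Let $V_k^\sigma(s)$ be the expected loss of $\pi^\sigma$ from $s$ over the time steps of block $k$, minus $\langle\sigma,L_k\rangle$. This is defined whether or not block $k$ is played. We have $|V_k^\sigma|\le B$ and $\mu V_k^\sigma=0$. Set $W_k^\sigma=\sum_{p\ge0}(R^\sigma)^pV_{k+p}^\sigma$. Then
$$|W_k^\sigma|\le2B,\qquad\mu W_k^\sigma=0,\qquad W_{k-1}^\sigma=V_{k-1}^\sigma+R^\sigma W_k^\sigma.$$

Put $\Phi_k=W_k^{\sigma_k}(z_k)$. Splitting on $F_k$ and using (3),
$$\mathbb E[\Phi_k|\mathcal F_{k-1}]=\big(R^{\sigma_{k-1}}W_k^{\sigma_{k-1}}\big)(z_{k-1})+\tfrac12\mu_{k-1}W_k^{\rho_k}.$$
The first term equals $\Phi_{k-1}-V_{k-1}^{\sigma_{k-1}}(z_{k-1})$. The second equals $\frac12(\mu_{k-1}-\nu_k)W_k^{\rho_k}$, which is at most $Bd_k$. Hence $X_k=Y_{k-1}+\Phi_k-\Phi_{k-1}$ satisfies
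$$\mathbb E[X_k|\mathcal F_{k-1}]\le\langle\sigma_{k-1},L_{k-1}\rangle+Bd_k.$$
Apply Lemma 4(b) with $a=5$ and telescope. Since $Y_n+\Phi_1-\Phi_n\le5B$, we obtain (11).

**Averaged loss.** Let $e_k$ be the $\ell_1$ distance between $\tilde\nu_t$ and $\mu_k$ at the start of block $k$. This distance does not increase within the block, so the averaged block loss is at most $\langle\sigma_k,L_k\rangle+Be_k/2$. Proposition 1 gives $e_k\le e_{k-1}/2+d_k$, and $e_1\le2$. Thus $\frac B2\sum_{k=1}^ne_k\le2B+B\sum_kd_k$, which proves (11) in this case too. ∎

## E PROOF OF THEOREM 3

The testing argument follows Gerchinovitz and Lattimore [9]. The new difficulty is that slow learning requires losses that persist over time, and a learner could normally profit from that persistence. We use pairs of states in which this profit cancels exactly. Notation in this appendix is local, and $\iota=\log(1/\delta)$.

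### E.1 THE MDP

Let $n=2^d$ be the largest power of two with $3n\le S$, so that $n>S/6$. Take a complete binary tree with $n$ leaves at height $0$ and the root at height $d$. Give each leaf $v$ a twin $v'$ with the same height and ancestors. The process starts at the root. All remaining states copy the root's outgoing transitions and are never entered.

At each step, draw an independent $J_t\in\{0,\dots,d\}$ with $\Pr(J_t\ge h)=p_h$ for $1\le h\le d$. From a state of height $h$, the process moves as follows.

- If $J_t\ge\max(h,1)$, it moves to the ancestor at height $J_t$, which may be the state itself.
- If $J_t<h$, it moves to the left child under action 1 and to the right child under any other action. Twins do not count as children.
- If $J_t=h=0$, a leaf moves to its twin with probability $1/\theta$ and otherwise stays. A twin stays.

For the first claim of the theorem, take $p_h=2^{-(h-1)/2}/\theta$. For the second, take $p_h=1/\theta$. In the second case every transition puts mass at least $1/\theta$ on the root. The MDP is then uniformly ergodic with $\tau=\theta$, and (1) bounds $\kappa$.

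**Spectrum in the first case.** Put $\alpha=1-1/\theta$ and fix a policy. Let $\mathcal U_h$ be the space of signed measures supported on the height-$h$ subtrees, twins included, with total mass zero on each subtree. On $\mathcal U_0$, the chain acts as multiplication by $\alpha^2$.

For $h\ge1$, a step with $J_t\ge h$ sends a whole height-$h$ subtree to one state and so annihilates $\mathcal U_h$. A step with $J_t<h$ keeps the mass of each child subtree inside it and passes the top node's mass to its children. Hence $\mathcal U_h$ is invariant. On $\mathcal U_h/\mathcal U_{h-1}$, each of the $n2^{-h}$ subtrees contributes the eigenvalues $1-p_h$ and $0$. The unused states contribute zero eigenvalues. Therefore
$$\kappa\le S+\frac n{1-\alpha^2}+\sum_{h=1}^d\frac{n2^{-h}}{p_h}\le S+3n\theta\le S(1+\theta).$$

**Heights.** In both cases the height obeys $h_{t+1}=\max(J_t,h_t-1)$, whatever the actions. Thus $h_t$ depends only on $J_{t-d},\dots,J_{t-1}$. Since $p_h\le1/4$ and $\sum_hp_h\le1$, for $t>d$ we have
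$$\Pr(h_t=0)=\prod_{h=1}^d(1-p_h)\ge4^{-\sum_hp_h}\ge\tfrac14.\tag{12}$$

### E.2 THE LOSSES

We define $m$ arms, a time scale $w$, and a weight $f$ that vanishes above height $0$.

*Case 1: $A\ge\theta$.* The arms are the pairs $(v,a)$, so $m=nA$. Set $w=1$ and $f(v)=f(v')=1$. A *pull* of $(v,a)$ is one step taking action $a$ in $v$ or $v'$.

*Case 2: $A<\theta$.* The arms are the leaves, so $m=n$. Set $w=\theta$, $f(v)=-\alpha^2/(1+\alpha)$ and $f(v')=1$. A *pull* of $v$ is a maximal run of steps in $\{v,v'\}$.

In both cases, $S(A+\theta)/12\le wm\le S(A+\theta)$.

Each arm $i$ has an independent sign process $\xi_t(i)\in\{-1,1\}$. It is first drawn with mean $\epsilon_i$, and at each step it is redrawn from the same law with probability $1/w$. A pair $(s,a)$ belonging to arm $i$ has *gain* $f(s)\xi_t(i)$, and all other pairs have gain $0$. The loss is $(1-\text{gain})/2$.

Put $\epsilon=\sqrt{wm\iota/(48T)}\le1/4$. Under $\mathbb P_1$, we set $\epsilon_1=\epsilon$ and all other means to zero. For $i\ne1$, the law $\mathbb P_i$ differs only in that $\epsilon_i=2\epsilon$.

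**Number of pulls.** Let $N_i$ count the pulls of arm $i$ begun by time $T$. Their total $N$ depends only on the heights. Write $\bar N=\mathbb E N$. A step at height $0$ ends its pull with probability $1/w$. Since $T\ge\max(2(d+1),w)$, (12) gives
$$T/(8w)\le\bar N\le2T/w.$$

The indicators that a pull begins at time $t$ are independent within each residue class modulo $d+1$. Hölder's inequality, used as in [11], gives $\mathbb Ee^{\lambda N/(d+1)}\le\exp(\bar N(e^\lambda-1)/(d+1))$. Taking $\lambda=\log(9/8)$,
$$\Pr(N>9\bar N/8)\le\exp\Big(-\frac{\bar N}{200(d+1)}\Big)\le\delta.\tag{13}$$
The last step holds for large $S_0$, because $\bar N\ge2^d\iota/8$.

**Lemma 7.** *Let $g_t$ be the learner's gain at time $t$. There is $\psi\ge w/5$ such that, for every algorithm and under each $\mathbb P_i$, the variable $Z=\sum_{t\le T}g_t-\psi\sum_j\epsilon_jN_j$ satisfies*
$$\mathbb Ee^{\lambda Z}\le\exp(28\lambda^2wT+1)\qquad\text{for }|\lambda|\le1/(3w).$$

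*Proof.* In Case 1, take $\psi=1$ and apply Hoeffding's lemma at each step.

In Case 2, a pull that starts in $v$ at time $t$ is still in $v$ after $p$ steps with probability $\alpha^{2p}$. It is in $v'$ with probability $\alpha^p-\alpha^{2p}$. Its expected weight at that step is therefore
$$c_p=\alpha^p-\frac{1-\alpha^3}{1-\alpha^2}\,\alpha^{2p}.$$
Also, $\mathbb E[\xi_{t+p}(v)|\xi_t(v)]=\epsilon_v+\alpha^p(\xi_t(v)-\epsilon_v)$. Summing geometric series gives
$$\sum_{p\ge0}c_p\alpha^p=0,\qquad\psi:=\sum_{p\ge0}c_p=\frac{\alpha\theta}{(1+\alpha)^2}\ge\frac\theta5.$$
So the expected gain of a pull is $\psi\epsilon_v$, whatever the current sign.

Condition on the history through $s_t$ and on all signs through time $t$. Let $\Psi_t$ be the expected gain of the current pull from time $t$ on, continuing past $T$ if necessary. Set $\Psi_t=0$ if $h_t>0$. Then $|\Psi_t|\le\theta$, and
$$X_t=\mathbb I\{h_t=0\}(g_t+\Psi_{t+1}-\Psi_t)$$
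is a martingale difference. Telescoping within pulls shows that $\sum_{t\le T}X_t$ differs from $Z$ by at most $\theta$.

We have $|X_t|\le3\theta$. At height $0$, we also have $X_t=g_t$ unless the state changes or the current arm's sign is redrawn, which has probability at most $3/\theta$. The conditional variance is thus at most $1+27\theta\le28\theta$. The claim follows from $e^z\le1+z+z^2$ for $|z|\le1$. ∎

Taking $\lambda=\sqrt{\iota/(9wT)}$ shows that, with probability at least $1-\delta$,
$$\sum_tg_t\le\psi\sum_j\epsilon_jN_j+16\sqrt{wT\iota}.\tag{14}$$

Now consider the stationary policy that steers toward the best arm and, in Case 1, plays its action. All its pulls are of that arm. Its expected gain given the signs is $\psi\bar N\max_j\epsilon_j+\mathbb E[Z|\xi]$. By Jensen's inequality, $\mathbb E[Z|\xi]$ obeys the bound of Lemma 7. Hence, with probability at least $1-\delta$,
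$$T-2\min_\pi\mathcal L_T(\pi)\ge\psi\bar N\max_j\epsilon_j-16\sqrt{wT\iota}.\tag{15}$$

### E.3 THE TESTING ARGUMENT

Compare the laws of the learner's history under $\mathbb P_1$ and $\mathbb P_i$. Only observations of arm $i$ contribute to their relative entropy. A fresh sign contributes $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$.

Suppose the arm was last observed $p$ steps earlier. Its sign is then the old value with probability $(1-1/w)^p$ and a fresh draw otherwise. By joint convexity, the first observation of a pull contributes at most $4\epsilon^2$, and each later observation at most $4\epsilon^2/w$. The chain rule gives
$$\sum_{i\ne1}D(\mathbb P_1\|\mathbb P_i)\le4\epsilon^2(\bar N+T/w)\le m\iota/4.$$
Some $i\ne1$ therefore has $D(\mathbb P_1\|\mathbb P_i)\le\iota/2$.

The Bretagnolle–Huber inequality [21, Lemma 2.6] states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-D(\mathbb P\|\mathbb Q)}$ for every event $E$. It yields
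$$\mathbb P_1(N_1\le\bar N/2)+\mathbb P_i(N_1>\bar N/2)\ge\sqrt\delta/2\ge8\delta.$$
One of these two events has probability at least $4\delta$ under its law. Under that law, with probability at least $\delta$, it occurs together with (14), (15), and $N\le9\bar N/8$.

For the first event, $\sum_j\epsilon_jN_j\le\epsilon\bar N/2$ and the best mean is $\epsilon$. For the second, $\sum_j\epsilon_jN_j\le\epsilon(2N-N_1)\le7\epsilon\bar N/4$ and the best mean is $2\epsilon$. In either case,
$$2\mathcal R_T\ge\frac{\psi\epsilon\bar N}4-32\sqrt{wT\iota}\ge\Big(\frac{\sqrt{m/48}}{160}-32\Big)\sqrt{wT\iota}.$$
Since $m>S/6$, for large $S_0$ this gives $\mathcal R_T\ge c\sqrt{S(A+\theta)T\iota}$. The signs are drawn independently of the transitions and of the learner's randomization. Averaging over them yields one fixed loss sequence for which the bound holds with probability at least $\delta$. ∎
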